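# Comparative risk aversion with an endogenous reference point and a drawdown constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a more risk averse agent holds less of the risky asset when felicity $U(c,h)$ depends on the past consumption peak $h$ and consumption cannot fall below $\lambda h$. The market is Black–Scholes and the horizon is infinite. We consider smooth felicities, concave in consumption, that satisfy monotonicity and growth conditions met by the usual models. We compare portfolios at all states where the less risk averse agent does not raise her peak at once. The Arrow–Pratt ranking holds for all increases in risk aversion if and only if the worst felicity $U(\lambda h,h)$ is nonincreasing in $h$. For $U=u(c-\alpha h)$ this means $\lambda\le\alpha$. Under this condition, raising risk aversion at any attainable felicity level strictly lowers risky investment at every such state where the more risk averse agent consumes above the floor. Otherwise counterexamples exist for all market parameters, in particular under the classical drawdown constraint. We also bound the number of humps of the risky investment proportion. In the model of Liang, Luo and Yuan with a large peak, the smile of implied risk aversion ends in a final decline.

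## 1 Introduction

The theorem of Arrow (1965) and Pratt (1964) says that a more risk averse investor holds less of the risky asset. It is the reason why portfolios are read as measures of risk aversion. For an agent who compares her consumption with its past peak, the conclusion is far from clear. Her risk aversion also determines when she moves to a higher standard of living, and the prospect of that move affects her portfolio today.

Liang, Luo and Yuan (2022), hereafter LLY, bring this question into view. Their agent must keep $c\ge\lambda h$, where $h$ is the past peak, and has felicity
$$
U(c,h)=u(c-\alpha h),\qquad u(z)=\begin{cases}(1-e^{-\beta_1z})/\beta_1,&z<0,\\ (1-e^{-\beta_2z})/\beta_2,&z\ge0,\end{cases}\tag{1.1}
$$
with $0<\lambda<\alpha<1$ and $\beta_1,\beta_2>0$. They observe numerically that changing risk aversion on one side of the reference point moves the strategy on both sides. They also observe that the risk aversion implied by the portfolio is roughly a smile in wealth. We determine the direction and the reach of the first effect for general preferences, and we examine the second.

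Our preferences are described by Assumptions 1 and 2 in Section 2. An agent is more risk averse than another if her felicity is an increasing concave transform of the other's. We compare them at the same wealth and peak, on the effective region of the less risk averse agent. This is the set of states at which she does not raise her peak at once, and her optimal path stays in it. The outcome depends on the worst felicity
$$L(h)=U(\lambda h,h).$$

*First*, if $L$ is nonincreasing, the more risk averse agent invests less at every such state (Theorem 5.1). If the two agents differ at any attainable felicity level, the inequality is strict exactly when the more risk averse one consumes above the floor. This holds even if they differ only at levels that cannot be reached from the current peak.

*Second*, suppose that $U$ is smooth up to the floor and $L$ increases somewhere. Then, for all market parameters, there are two agents with the indifference curves of $U$ such that the more risk averse one invests strictly more on an interval of wealth (Theorem 5.4). Under a weak drawdown constraint, the less risk averse agent can be an ordinary power utility investor, provided she is impatient enough (Proposition 5.5).

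For the usual models, with $0\le\alpha,\lambda<1$ and $u$ as in Example 2.1, this gives a complete answer.

| Felicity | Models of this type | The ranking always holds if and only if |
|---|---|---|
| $u(c-\alpha h)$ | Deng et al. (2022), LLY | $\lambda\le\alpha$ |
| $u(c/h^\alpha)$, relative risk aversion at least 1 | Guasoni et al. (2020), Li et al. (2023) | $\lambda=0$ |
| $u(c)$ | Arun (2012), Jeon and Park (2021) | $\lambda=0$ |

So a drawdown constraint destroys the ranking, and a reference point $\alpha h$ at or above the floor restores it. The restriction $\lambda\le\alpha$, which LLY impose to make the reference point attainable, is exactly what the ranking needs.

*Third*, the risky investment proportion has no more humps in wealth than the relative risk tolerance of $U$ has in consumption (Theorem 6.1). For (1.1) this allows one hump if $\beta_1\le\beta_2$ and two otherwise. For large $h$ these bounds are attained, and the proportion rises again before the peak is updated (Proposition 6.2).

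The proofs rest on a decomposition of optimal wealth. One part is the wealth of an agent whose peak is frozen. The other depends on a single number $C(h)$, which measures the value of the option to raise the peak. The key step is an inequality showing that risk aversion lowers $C(h)$ when $L$ is nonincreasing (Lemma 5.2).

Two papers are closest to ours. Xia (2011) proves the Arrow–Pratt ranking for utility of terminal wealth in a Black–Scholes market, where there is no path dependence. Kim and Wong (2026) solve a broad class of peak-dependent problems by duality. They show that the updating rule of Guasoni et al. (2020) and Deng et al. (2022) is myopic and suboptimal. LLY use the same rule, so we cannot rely on their formulas (Remark 1). We know of no earlier ranking theorem, or counterexample, for general changes of risk aversion with a consumption peak.

Section 2 sets up the model. Sections 3 and 4 give the optimal strategy in the form we need. Section 5 contains the main results, Section 6 treats the smile, and Section 7 concludes. The longer technical proofs are in the appendices.

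**Related literature.** Consumption ratcheting goes back to Dybvig (1995), and the drawdown constraint to Arun (2012). Jeon and Park (2021) treat the latter for general utility by optimal stopping. Our verification argument uses the running maximum of the dual process in the manner of Bank and Riedel (2001) and Riedel (2009), and we claim no novelty for that method. We include it because the setting of Kim and Wong (2026) places the floor at the reference level.

The comparison of risk aversion between agents with the same indifference curves is due to Kihlstrom and Mirman (1974). Borell (2007) studies monotonicity of the risky proportion for utility of terminal wealth. Choi et al. (2022) obtain a U-shaped proportion under consumption adjustment costs. Jeon (2026) ranks portfolios by the cost of revising spending standards for logarithmic felicity. Theorem 6.1 is a variation diminishing statement in the spirit of Karlin (1968).

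## 2 Model Formulation

There is a riskless asset with rate $r>0$ and a risky asset with drift $\mu>r$ and volatility $\sigma>0$. The filtration is the augmented one of the driving Brownian motion $B$. An agent who consumes at rate $c_t$ and holds the amount $\pi_t$ in the risky asset has wealth and peak
$$
dX_t=[rX_t+(\mu-r)\pi_t-c_t]\,dt+\sigma\pi_t\,dB_t,\quad X_0=x,\qquad h_t=h\vee\sup_{u\le t}c_u .
$$
Fix $\lambda\in[0,1)$, $h>0$ and $x>\lambda h/r$. A progressively measurable pair $(c,\pi)$ is *admissible* if $\int_0^t\pi_u^2du<\infty$, $h_t<\infty$, $c_t\ge\lambda h_t$ and $X_t\ge0$ for all $t$. With discount rate $\gamma>0$, the agent solves
$$
\sup_{(c,\pi)}\ \mathbb E\int_0^\infty e^{-\gamma t}U(c_t,h_t)\,dt.\tag{2.1}
$$
Put $\theta=(\mu-r)/\sigma$. Let $a>1$ and $-b<0$ be the roots of
$$
\tfrac{\theta^2}{2}z^2+\big(r-\gamma-\tfrac{\theta^2}{2}\big)z-r=0,\qquad\text{so that}\qquad a-b-1=\frac{2(\gamma-r)}{\theta^2}.\tag{2.2}
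$$

The following assumption holds throughout.

**Assumption 1.** $U$ is $C^1$ on $\{h>0,\ c>\lambda h\}$, and:

1. $U_h\le 0$, while $U_c$ is positive, strictly decreasing in $c$ and nondecreasing in $h$;
2. the peak felicity $P(h)=U(h,h)$ satisfies $P'>0$;
3. $U_c(h,h)=O(h^{-1/p})$ as $h\to\infty$, for some $p\in(1,a)$.

At the floor we set $L(h)=U(\lambda h,h)=\lim_{c\downarrow\lambda h}U(c,h)\in[-\infty,\infty)$. For power utility, part 3 is Merton's condition for a finite value.

Below, $K$ denotes a constant that may depend on $h$ and may change from line to line. For $l\ge h$ and $c\in[\lambda l,l]$ we have $U(c,l)\le P(c\vee h)\le K(1+c^{1-1/p})$, since $P'(l)\le U_c(l,l)$. Young's inequality gives
$$
e^\eta U(c,l)\le c/2+K(1+e^{p\eta}),\qquad \eta\in\mathbb R.\tag{2.3}
$$

The next assumption is needed only for the ranking theorem.

**Assumption 2.** If $h<l$, $c\in(\lambda h,h]$, $c'\in(\lambda l,l]$ and $U(c',l)=U(c,h)$, then $U_c(c',l)\le U_c(c,h)$.

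It says that, at a given felicity level, a higher peak does not make a further unit of felicity cheaper.

**Example 2.1.** Let $\alpha\in[0,1)$, and let $u$ be $C^1$ and strictly concave with $u'>0$. Both assumptions hold in the following cases.

(a) $U=u(c-\alpha h)$, where $u'(z)=O(z^{-1/p})$ as $z\to\infty$ for some $p\in(1,a)$. The domain of $u$ is $\mathbb R$, or $(0,\infty)$ if $\lambda\ge\alpha$. This includes (1.1) and $U=u(c)$.

(b) $U=u(c/h^\alpha)$, where $zu'(z)$ is nonincreasing on $(0,\infty)$.

**Definition 2.2.** $U_2$ is *more risk averse* than $U_1$ if $U_2=\varphi\circ U_1$, where $\varphi$ is concave and $C^1$ with $\varphi'>0$ on the range of $U_1$.

Since $U_{2,c}=\varphi'(U_1)U_{1,c}$, each of Assumptions 1 and 2 passes from $U_1$ to $U_2$. So does the property that $L$ is nonincreasing. Objects belonging to $U_i$ carry the index $i$.

## 3 The Solution in Dual Form

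Let $M_t=e^{-(r+\theta^2/2)t-\theta B_t}$. For $\xi\in\mathbb R$ put
$$\xi_t=\xi-\gamma t-\ln M_t,\qquad \bar\xi_t=\max_{u\le t}\xi_u .$$
Thus $e^{-\xi_t}$ is the usual dual process. Define the averages
$$
\mathcal K_+f(\xi)=\int_\xi^\infty ae^{-a(s-\xi)}f(s)\,ds,\qquad \mathcal K_-f(s)=\int_{-\infty}^s be^{-b(s-\eta)}f(\eta)\,d\eta .
$$
Under the pricing measure, $\xi_t$ is a Brownian motion with drift $r-\gamma-\theta^2/2$ and volatility $\theta$. At an independent exponential time $T$ of rate $r$, the variables $\bar\xi_T-\xi$ and $\bar\xi_T-\xi_T$ are independent and exponential with rates $a$ and $b$ (see Borodin and Salminen, 2002). Hence, for nonnegative or integrable $f$,
$$
\mathbb E\int_0^\infty M_tf(\xi_t,\bar\xi_t)\,dt=\frac1r\int_\xi^\infty ae^{-a(s-\xi)}\int_{-\infty}^s be^{-b(s-\eta)}f(\eta,s)\,d\eta\,ds.\tag{3.1}
$$

We first hold the peak fixed. Put
$$m(c,h)=-\ln U_c(c,h),\qquad s_{\rm low}(h)=m(\lambda h+,h)\ge-\infty,\qquad s_{\rm peak}(h)=m(h,h),$$
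and
$$
\psi(\eta,h)=\max_{\lambda h\le c\le h}\{e^\eta U(c,h)-c\}=e^\eta P(h)-h+\int_{\lambda h}^h\big(1-e^{\eta-m(c,h)}\big)^+dc.\tag{3.2}
$$
The function $\psi$ is continuous, and $e^\eta P(h)-h\le\psi\le e^\eta P(h)$. The unique maximizer is
$$\hat c(\eta,h)=h-\int_{\lambda h}^h\mathbf 1_{\{m(c,h)>\eta\}}\,dc .$$
It is continuous in $\eta$ and nondecreasing in both variables, and $\psi_\eta-\psi=\hat c$.

Let $\Psi(\cdot,h)=\mathcal K_-\psi(\cdot,h)$ and $F(\cdot,h)=\mathcal K_-\hat c(\cdot,h)$. Then $\Psi_s-\Psi=F$, and Fubini's theorem gives
$$
F(s,h)=h-\int_{\lambda h}^h\min\{1,e^{b(m(c,h)-s)}\}\,dc.\tag{3.3}
$$
The function $F(\cdot,h)$ is $C^1$. It equals $\lambda h$ up to $s_{\rm low}(h)$ and then increases strictly from $\lambda h$ to $h$. With
$$J(h)=\int_{\lambda h}^hU_c(c,h)^{-b}\,dc,$$
we obtain, for $s\ge s_{\rm peak}(h)$,
$$
F(s,h)=h-J(h)e^{-bs},\qquad \Psi(s,h)=\frac{b}{b+1}e^sP(h)-h+\frac{1}{b+1}J(h)e^{-bs}.\tag{3.4}
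$$
Since $\partial_s(e^{-s}\Psi)=e^{-s}F$ and $F$ is nondecreasing in $h$,
$$
s\mapsto e^{-s}[\Psi(s,l)-\Psi(s,h)]\quad\text{is nondecreasing for } l\ge h.\tag{3.5}
$$

We now let the peak move.

**Lemma 3.1.** $\Psi(s,\cdot)$ has a least maximizer $H(s,h)$ on $[h,\infty)$, with the following properties.

1. $H(s,h)\le h\vee Ke^{ps}$, where $K$ depends only on $U$, $p$ and $h$.
2. If $H(s,h)=l>h$, then $s>s_{\rm peak}(h)$ and $s\ge s_{\rm peak}(l)$.
3. $H(\cdot,h)$ is nondecreasing and tends to infinity. It equals $h$ exactly on a half-line $(-\infty,s_{\rm updt}(h)]$, where $s_{\rm updt}(h)\ge s_{\rm peak}(h)$.
4. $H(s,H(s',h))=H(s\vee s',h)$.

*Proof.* If $\eta\le s_{\rm peak}(l)$, the constraint $c\le l$ in the definition of $\psi(\eta,l)$ can be dropped. As $U_h\le0$, it follows that $\psi(\eta,l')\le\psi(\eta,l)$ for $l'\ge l$. Hence
$$
\Psi(s,l')\le\Psi(s,l)\qquad\text{if } s\le s_{\rm peak}(l)\text{ and } l'\ge l.\tag{3.6}
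$$
By Assumption 1, this applies to $l=h\vee Ke^{ps}$. Continuity then gives the existence of $H$ and part 1. By (3.6) and minimality, $s>s_{\rm peak}(l)$ for all $l\in[h,H(s,h))$, which gives part 2.

Monotonicity follows from (3.5). The bounds $-l\le\Psi(s,l)-\frac b{b+1}e^sP(l)\le0$ and $P'>0$ show that $H\to\infty$. The set of $s$ for which $h$ is a maximizer is closed. This proves part 3.

For $s\ge s'$, part 4 holds because $H(s,h)\ge H(s',h)$. For $s\le s'$ it holds because $H(s,H(s',h))\le H(s',H(s',h))=H(s',h)$. ∎

Define
$$
\bar\Psi(s,h)=\Psi(s,H(s,h)),\qquad \Phi(s,h)=F(s,H(s,h)),\qquad \mathcal X(\cdot,h)=\frac1r\mathcal K_+\Phi(\cdot,h),
$$
and the option coefficient
$$
C(h)=a(a-1)\int_{\mathbb R}e^{-as}\,[\bar\Psi(s,h)-\Psi(s,h)]\,ds.\tag{3.7}
$$
The integrand vanishes for $s\le s_{\rm updt}(h)$ and is positive afterwards. By (2.3), $0<C(h)<\infty$. When $h$ is fixed we omit it from the notation.

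**Lemma 3.2.** $\mathcal X$ is a continuous increasing bijection from $\mathbb R$ onto $(\lambda h/r,\infty)$. The function $v(\xi)=r^{-1}e^{-\xi}\mathcal K_+\bar\Psi(\xi)$ satisfies $v'=e^{-\xi}\mathcal X$. On $(-\infty,s_{\rm updt}]$,
$$
r\mathcal X(\xi)=\mathcal K_+F(\xi)+C(h)e^{a\xi},\qquad \mathcal X'=a\,(\mathcal X-F/r)>0.\tag{3.8}
$$

*Proof.* The function $\Phi$ is nondecreasing, is at most $H$, and tends to $\lambda h$ at $-\infty$. For each $l$ we have $\Phi(s)\ge F(s,l)$ for large $s$, so $\Phi$ is unbounded. This gives the first claim and $r\mathcal X>\Phi$.

As a function of $y=e^{-s}$, each $e^{-s}\Psi(s,l)$ is convex with derivative $-F(s,l)$. So $e^{-s}\bar\Psi$ is convex in $y$ with subgradient $-\Phi$. Thus $\bar\Psi$ is locally Lipschitz and $\bar\Psi'-\bar\Psi=\Phi$ almost everywhere.

Now use the identities $(\mathcal K_+f)'=\mathcal K_+f'=a(\mathcal K_+f-f)$. They give $v'=e^{-\xi}\mathcal X$ and
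$$r\mathcal X-\mathcal K_+F=(a-1)\mathcal K_+(\bar\Psi-\Psi)-a(\bar\Psi-\Psi).$$
For $\xi\le s_{\rm updt}$ the right side is $C(h)e^{a\xi}$. Differentiating gives the second formula in (3.8). ∎

The next lemma is used only in examples.

**Lemma 3.3.** Suppose that $J$ is $C^1$ and $s_{\rm peak}$ is increasing. Let
$$q(s,l)=\frac b{b+1}e^sP'(l)-1+\frac1{b+1}e^{-bs}J'(l).$$
Suppose that, for $s\ge s_{\rm peak}(l)$, $q(s,l)$ has the sign of $s-s^*(l)$, where $s^*>s_{\rm peak}$ is continuous and increasing. Then $s_{\rm updt}=s^*$ and
$$
C(h)=\int_h^\infty e^{-as^*(l)}\Big[1-\frac a{a+b}J'(l)e^{-bs^*(l)}\Big]dl.\tag{3.9}
$$

*Proof.* By (3.4) and (3.6), $\bar\Psi(s,h)-\Psi(s,h)=\int_h^\infty q(s,l)\mathbf 1_{\{s>s^*(l)\}}dl$. Insert this in (3.7) and integrate first in $s$. Then eliminate $P'(l)$ by means of $q(s^*(l),l)=0$. ∎

## 4 Verification Theorem and Optimal Strategy

Let $\xi(x,h)$ be the solution of $\mathcal X(\xi,h)=x$. With $\xi=\xi(x,h)$, define the feedback functions
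$$
c^*(x,h)=\hat c\big(\xi,H(\xi,h)\big),\qquad \pi^*(x,h)=\frac{\mu-r}{\sigma^2}\,a\Big(x-\frac{\Phi(\xi,h)}r\Big).\tag{4.1}
$$
Let $W_{\rm low}(h)<W_{\rm peak}(h)\le W_{\rm updt}(h)$ be the values of $\mathcal X(\cdot,h)$ at $s_{\rm low}$, $s_{\rm peak}$ and $s_{\rm updt}$, with $\mathcal X(-\infty,h)=\lambda h/r$. The *effective region* is
$$\mathcal C=\{(x,h):\ \lambda h/r<x\le W_{\rm updt}(h)\}.$$
Within it, the agent consumes $\lambda h$ when $x\le W_{\rm low}(h)$ and $h$ when $x\ge W_{\rm peak}(h)$. Beyond it, she raises her peak at once.

**Theorem 4.1 (Verification theorem).** Problem (2.1) has an optimal strategy, which is unique up to $dt\otimes d\mathbb P$-null sets. If $\xi_0=\xi(x,h)$, the optimal peak and wealth are
$$h_t^*=H(\bar\xi_t,h),\qquad X_t^*=\mathcal X(\xi_t,h_t^*).$$
The pair $(X_t^*,h_t^*)$ lies in $\mathcal C$, and the optimal controls are $c^*(X_t^*,h_t^*)$ and $\pi^*(X_t^*,h_t^*)$.

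*Proof.* See Appendix A. ∎

Formula (4.1) is a portfolio insurance rule. The agent sets aside a reserve $\Phi/r$ and invests a multiple of the remainder. The multiple does not depend on $U$, so comparing two portfolios amounts to comparing two reserves.

**Remark 1.** In the model (1.1) we have $s_{\rm low}=-(\alpha-\lambda)\beta_1h$ and $s_{\rm peak}=(1-\alpha)\beta_2h$. Moreover
$$
P'=(1-\alpha)e^{-s_{\rm peak}},\qquad J=\frac{e^{bs_{\rm peak}}-1}{b\beta_2}+\frac{1-e^{bs_{\rm low}}}{b\beta_1},\qquad J'=\nu(h)e^{bs_{\rm peak}},
$$
where $\nu(h)=1-\alpha+(\alpha-\lambda)e^{-b(s_{\rm peak}-s_{\rm low})}<1$. With $z=e^{s_{\rm peak}-s}$,
$$
(b+1)\,z\,q(s,h)=b(1-\alpha)-(b+1)z+\nu(h)z^{b+1}.
$$
The right side is convex in $z$, positive at $0$, and negative at $1-\alpha$ and at $1$. It therefore has a unique zero $\zeta(h)$ in $(0,1]$, and $\zeta(h)<1-\alpha$. Since $\nu$ decreases in $h$, so does $\zeta$. Lemma 3.3 applies and gives
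$$
e^{-s_{\rm updt}(h)}=\zeta(h)\,e^{-(1-\alpha)\beta_2h}.\tag{4.2}
$$
LLY have $1-\alpha$ in place of $\zeta(h)$, so their updating boundary is not the optimal one. This is the myopia that Kim and Wong (2026) found in the earlier models. The jump of the marginal propensity to consume by the factor $\beta_1/\beta_2$, found by LLY, remains valid, because $c^*_x=\hat c_\eta/\mathcal X'$ and $\mathcal X'$ is continuous.

## 5 Sensitivity to Risk Aversion

### 5.1 When the Worst Felicity Does Not Rise with the Peak

Let $I(h)=(L_1(h),P_1(h))$ be the range of agent 1's felicity at peak $h$, and let $I=\bigcup_hI(h)$. If $L_1$ is nonincreasing, the intervals $I(h)$ grow with $h$.

**Theorem 5.1.** Let $U_1$ satisfy Assumptions 1 and 2, with $L_1$ nonincreasing. Let $U_2=\varphi\circ U_1$ be more risk averse. Then
$$
\pi_2^*(x,h)\le\pi_1^*(x,h)\qquad\text{for all }(x,h)\in\mathcal C_1 .
$$
If $\varphi$ is not affine on $I$, the inequality is strict exactly at those $(x,h)\in\mathcal C_1$ with $x>W^2_{\rm low}(h)$.

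The main step is to compare the option coefficients.

**Lemma 5.2.** In the setting of Theorem 5.1, suppose that $\varphi'(P_1(h))\le1$. Then
$$C_2(h)\le C_1(h),\qquad s^1_{\rm updt}(h)\le s^2_{\rm updt}(h).$$
If $\varphi'\ne1$ at some point of $I\setminus I(h)$, then $C_2(h)<C_1(h)$.

*Proof.* Fix $s$ with $l=H_2(s,h)>h$, and write $\Delta$ for increments from peak $h$ to peak $l$. We show that $\Delta\Psi_1\ge\Delta\Psi_2$ at $s$.

By Lemma 3.1, $s\ge s^2_{\rm peak}(j)$ for $j\in\{h,l\}$. As $\varphi'(P_1(j))\le1$, also $s\ge s^1_{\rm peak}(j)$. So (3.4) holds for both agents at both peaks.

We use agent 2's felicity $g$ as the variable of integration. Let $n(g)=1/\varphi'(\varphi^{-1}(g))$. This function is positive and nondecreasing, and $n(P_2(h))\ge1$. For $j\in\{h,l\}$ put
$$
w_j(g)=U_{2,c}(c,j)^{-(b+1)}\quad\text{if } g=U_2(c,j)\text{ with } c\in(\lambda j,j],
$$
and $w_j(g)=0$ for other $g$. With $w=w_l-w_h$, a change of variables gives
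$$
\Delta J_2=\int w\,dg,\qquad \Delta J_1=\int n^{-b}w\,dg,\qquad \Delta P_1=\int_{P_2(h)}^{P_2(l)}n\,dg .
$$
Since $L_2(l)\le L_2(h)$, every felicity level available at peak $h$ is available at peak $l$. Assumption 2 therefore yields $w\ge0$.

Let
$$\omega=e^{(b+1)s}\mathbf 1_{(P_2(h),P_2(l)]}-w .$$
Then $\omega\le0$ on $g\le P_2(h)$. On $g>P_2(h)$ we have $\omega\ge0$, because $w_l\le U_{2,c}(l,l)^{-(b+1)}\le e^{(b+1)s}$.

Next, $\Delta\Psi_2\ge0$ by the choice of $l$, and $\Delta F_2\ge0$ by monotonicity. By (3.4) these two inequalities read
$$
be^{(b+1)s}\Delta P_2+\Delta J_2\ \ge\ (b+1)e^{bs}(l-h)\ \ge\ (b+1)\Delta J_2 .
$$
Hence $\int\omega\,dg=e^{(b+1)s}\Delta P_2-\Delta J_2\ge0$. The sign pattern of $\omega$ and the monotonicity of $n$ now give
$$
\int(n-1)\,\omega\,dg\ \ge\ \big(n(P_2(h))-1\big)\int\omega\,dg\ \ge\ 0 .
$$
Finally, (3.4) gives the identity
$$
(b+1)e^{bs}(\Delta\Psi_1-\Delta\Psi_2)=b\int(n-1)\,\omega\,dg+\int\big[n^{-b}-1+b(n-1)\big]w\,dg.\tag{5.1}
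$$
By strict convexity of $n\mapsto n^{-b}$, the bracket is nonnegative and vanishes only at $n=1$. Thus $\Delta\Psi_1\ge\Delta\Psi_2$, and so
$$
\bar\Psi_2(s,h)-\Psi_2(s,h)\le\bar\Psi_1(s,h)-\Psi_1(s,h).\tag{5.2}
$$
This inequality is trivial when $H_2(s,h)=h$, so it holds for all $s$. Both weak inequalities follow.

Suppose that $\varphi'\ne1$ at a point of $I\setminus I(h)$. By continuity, $\varphi'\neq1$ on an open interval that lies in $I(l)\setminus\overline{I(h)}$ for all large $l$. On the image of this interval under $\varphi$ we have $n\ne1$ and $w=w_l>0$. Since $H_2(s,h)\to\infty$, (5.1) shows that (5.2) is strict for all large $s$. ∎

*Proof of Theorem 5.1.* Fix $(x,h)\in\mathcal C_1$. Let $\xi=\xi_1(x,h)\le s^1_{\rm updt}$ and $\xi'=\xi_2(x,h)$. By (4.1), we must show that $\Phi_2(\xi')\ge F_1(\xi)$.

If $x\le W^1_{\rm low}$, then $F_1(\xi)=\lambda h$. The inequality holds, and it is strict exactly when $x>W^2_{\rm low}$.

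Now let $x>W^1_{\rm low}$, so that $\lambda h<F_1(\xi)<h$. Multiplying $U_2$ by a positive constant translates $F_2$ and leaves (4.1) unchanged. We may therefore assume that $F_2(\xi)=F_1(\xi)$. By (3.3) this means
$$
\int_{\lambda h}^h\Big[\min\{1,e^{b(m_2(c)-\xi)}\}-\min\{1,e^{b(m_1(c)-\xi)}\}\Big]dc=0.\tag{5.3}
$$
The difference $m_2-m_1=-\ln\varphi'(U_1(\cdot,h))$ is nondecreasing in $c$.

Put $c_0=\hat c_1(\xi)>\lambda h$. If $m_2(c_0)<m_1(c_0)$, the integrand in (5.3) is negative on $(\lambda h,c_0]$ and nonpositive elsewhere, which is impossible. Hence $m_2\ge m_1$ on $[c_0,h]$. This has two consequences.

- For $\eta\ge\xi$ we have $\hat c_2(\eta)\le\hat c_1(\eta)$. Since $F_2(\xi)=F_1(\xi)$, it follows that $F_2\le F_1$ on $[\xi,\infty)$.
- We have $\varphi'(P_1(h))\le1$. By Lemma 5.2, $C_2\le C_1$ and $\xi\le s^2_{\rm updt}$.

Formula (3.8) now gives $\mathcal X_2(\xi)\le\mathcal X_1(\xi)=x$. Hence $\xi'\ge\xi$, and
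$$
\Phi_2(\xi')\ge F_2(\xi')\ge F_2(\xi)=F_1(\xi).\tag{5.4}
$$
In particular $\Phi_2(\xi')>\lambda h$, so $x>W^2_{\rm low}$.

It remains to prove strictness in (5.4) when $\varphi$ is not affine on $I$. If $\varphi'(P_1(h))<1$, the strict part of Lemma 5.2 applies. If $\varphi'(P_1(h))=1$, then $m_2\le m_1$ on $(\lambda h,h]$, and (5.3) forces $m_2=m_1$ on $(\lambda h,c_0]$. By monotonicity $\varphi'=1$ on $I(h)$. So $\varphi'\ne1$ somewhere in $I\setminus I(h)$, and the strict part applies again. In both cases $C_2<C_1$. Therefore $\xi'>\xi$ and $F_2(\xi')>F_2(\xi)$. ∎

The same argument gives the effect on consumption below the levels at which risk aversion is changed.

**Corollary 5.3.** In the setting of Theorem 5.1, let $\varphi$ be affine below a level $g_0$ but not affine on $I$. If $(x,h)\in\mathcal C_1$, $\lambda h<c_1^*(x,h)<h$ and $U_1(c_1^*(x,h),h)<g_0$, then $c_2^*(x,h)>c_1^*(x,h)$.

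*Proof.* Scale $U_2$ so that $\varphi'=1$ below $g_0$. Then $\hat c_2=\hat c_1$ up to a point beyond $\xi=\xi_1(x,h)$, so $F_2(\xi)=F_1(\xi)$. The preceding proof gives $\xi'>\xi$. Hence $c_2^*(x,h)\ge\hat c_2(\xi',h)>\hat c_2(\xi,h)=c_1^*(x,h)$. ∎

**Remark 2.** As in Pratt's theorem, concavity of $\varphi$ is necessary for a ranking that holds in all markets. Let $U_1$ and $U_2=\varphi\circ U_1$ satisfy Assumption 1, where $\varphi$ is $C^1$ and $\varphi'>0$. Suppose that $\pi_2^*\le\pi_1^*$ on $\mathcal C_1$ for $\gamma=r$ and all small $\theta$.

As $\theta\to0$, both $a$ and $b$ tend to infinity. By Lemma 3.1(1), $r\mathcal X_i(\xi)\to\hat c_i(\xi)$ for $\xi<s^i_{\rm peak}$. Hence $\xi_i(c/r,h)\to m_i(c,h)$ for $c\in(\lambda h,h)$. On the common effective region, $\partial_x\xi_i=(\mu-r)/(\sigma^2\pi_i^*)$, so $\xi_2-\xi_1$ is nondecreasing in $x$. Thus $m_2-m_1$ is nondecreasing, and $\varphi$ is concave on each $I(h)$.

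### 5.2 When the Worst Felicity Rises with the Peak

We call $U$ *smooth up to the floor* if it extends to a $C^1$ function on $\{h>0,\ c\ge\lambda h\}$. The next result does not use Assumption 2.

**Theorem 5.4.** Fix any market parameters and discount rate. Let $U$ satisfy Assumption 1 and be smooth up to the floor, and suppose that $L$ is not nonincreasing. Then there are $U_1$ more risk averse than $U$, $U_2$ more risk averse than $U_1$, and a peak $h$ such that
$$\pi_2^*(x,h)>\pi_1^*(x,h)$$
on a nondegenerate interval of wealth levels with $(x,h)\in\mathcal C_1\cap\mathcal C_2$.

The mechanism is as follows. When $L$ increases, a higher peak commits the agent to avoid her worst felicity levels. An agent who particularly fears these levels already pays to avoid them, so the commitment costs her less. Raising the peak is then worth more to her, and she takes more risk to get there.

The less risk averse agent need not have unusual preferences.

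**Proposition 5.5.** Let $U_1(c,h)=u(c)$ with $u'(c)=c^{-R}$, where $R>0$ and $R(\gamma-r)>\theta^2/2$. For every sufficiently small $\lambda>0$ and every $h$, there is a more risk averse $U_2$ for which the conclusion of Theorem 5.4 holds at $h$.

Both results are proved in Appendix B.

### 5.3 Discussion for $\lambda$, $\alpha$, $\beta_1$ and $\beta_2$

Say that $U$ has the *Arrow–Pratt property* if $\pi_2^*\le\pi_1^*$ on $\mathcal C_1$ whenever $U_1$ is more risk averse than $U$ and $U_2$ is more risk averse than $U_1$. Theorems 5.1 and 5.4 give the following characterization.

**Corollary 5.6.** Let $U$ satisfy Assumptions 1 and 2 and be smooth up to the floor. Then $U$ has the Arrow–Pratt property if and only if $L$ is nonincreasing.

In Example 2.1(a) the property holds if and only if $\lambda\le\alpha$. In Example 2.1(b) it holds if and only if $\lambda=0$.

*Proof.* Only the examples need comment. There $L(h)$ equals $u((\lambda-\alpha)h)$ and $u(\lambda h^{1-\alpha})$, respectively. Whenever these functions increase, $U$ is smooth up to the floor and Theorem 5.4 applies. In the other cases Theorem 5.1 applies. ∎

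In the model (1.1), raising $\beta_1$ or $\beta_2$ is a concave transform that is not affine on $I$. It therefore strictly lowers risky investment at every state of the original effective region where the new consumption rate exceeds the floor. By Corollary 5.3, raising $\beta_2$ also strictly raises consumption wherever it lay strictly between $\lambda h$ and $\alpha h$. These statements give a precise form to the global effect observed by LLY.

## 6 Shape of the Risky Investment Proportion

The *number of humps* of a function $f$ is the supremum of the $n$ for which there are $t_0<\dots<t_{2n}$ in its domain with
$$f(t_{2i-1})>\max\{f(t_{2i-2}),f(t_{2i})\},\qquad i=1,\dots,n.$$
A hump of $\pi^*/x$ is a trough of the implied relative risk aversion $(\mu-r)x/(\sigma^2\pi^*)$.

**Theorem 6.1.** Fix $h$. Suppose that, outside a finite subset of $(\lambda h,h)$, the derivative $U_{cc}(\cdot,h)$ exists and is continuous and negative. Suppose that the relative risk tolerance $\mathcal T(c)=-U_c/(cU_{cc})$ is bounded there, and set $\mathcal T=0$ outside $(\lambda h,h)$. Then $x\mapsto\pi^*(x,h)/x$ has at most as many humps on $(\lambda h/r,W_{\rm updt}(h)]$ as $\mathcal T$ has.

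In particular, monotone relative risk aversion allows at most one hump. In (1.1), $\mathcal T(c)$ equals $1/(\beta_1c)$ below $\alpha h$ and $1/(\beta_2c)$ above it. So for every $h$ there is at most one hump if $\beta_1\le\beta_2$, and there are at most two otherwise.

**Proposition 6.2.** In the model (1.1), as $h\to\infty$ we have $rW_{\rm updt}(h)=h+O(1)$ and
$$
\frac{r\sigma^2}{\mu-r}\,\pi^*(x,h)\ \longrightarrow\ \begin{cases}1/\beta_1,&x=\rho h/r,\ \ \lambda<\rho<\alpha,\\ 1/\beta_2,&x=\rho h/r,\ \ \alpha<\rho<1,\\ 1/((1-\alpha)\beta_2),&x=W_{\rm updt}(h).\end{cases}
$$
For all large $h$, the proportion $\pi^*/x$ has exactly one hump in the effective region if $\beta_1\le\beta_2$, and exactly two otherwise. After the last hump it is nondecreasing and nonconstant on an interval ending at $W_{\rm updt}(h)$.

Both results are proved in Appendix C. For large peaks, implied risk aversion thus falls again before the peak is updated. An agent about to raise her peak behaves as if her felicity were $u((1-\alpha)c)$, which has absolute risk aversion $(1-\alpha)\beta_2$.

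## 7 Conclusion

In a Black–Scholes market with an infinite horizon, and for smooth felicities satisfying Assumptions 1 and 2, risk aversion ranks portfolios on the effective region exactly when a higher peak does not improve the worst felicity. In that case a local increase in risk aversion lowers risky investment at every effective state where the more risk averse agent consumes above the floor. Otherwise the order can be reversed, and this already happens under the classical drawdown constraint.

We have not treated finite horizons, or states beyond the updating boundary of the less risk averse agent. We also do not have an exact criterion when Assumption 2 fails, although the condition on $L$ remains necessary there for felicities that are smooth up to the floor.

## Appendix A. Proof of the Verification Theorem

**Step 1: an upper bound.** Let $\xi\in\mathbb R$. For a finite, nondecreasing, progressively measurable process $l\ge h$, put
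$$\mathcal J(l)=\mathbb E\int_0^\infty M_t\,\psi(\xi_t,l_t)\,dt .$$
By (2.3), (3.1) and $p<a$, this is well defined in $[-\infty,\infty)$. We claim that
$$
\mathcal J(l)\le r^{-1}\mathcal K_+\bar\Psi(\xi)=e^\xi v(\xi).\tag{A.1}
$$

First let $l$ take its values among $h=l_0<\dots<l_N$. For $j\ge1$ let $\tau_j=\inf\{t:l_t\ge l_j\}$, and put
$$f_j=\psi(\cdot,l_j)-\psi(\cdot,l_{j-1}),\qquad g_j(s)=\tfrac{b+1}b\,e^{-s}\,\mathcal K_-f_j(s).$$
The functions $f_j(\eta)$ and $e^\eta g_j(s)$ give the same right side in (3.1). By (3.5), $g_j$ is nondecreasing. The strong Markov property at $\tau_j$ therefore gives
$$
\mathbb E\int_{\tau_j}^\infty M_tf_j(\xi_t)dt=\mathbb E\int_{\tau_j}^\infty M_te^{\xi_t}g_j\Big(\max_{\tau_j\le u\le t}\xi_u\Big)dt\le\mathbb E\int_{\tau_j}^\infty M_te^{\xi_t}g_j(\bar\xi_t)dt .
$$
All integrands are bounded in absolute value by $KM_t(1+e^{\xi_t})$, which is integrable. For $f_0=\psi(\cdot,h)$ and $\tau_0=0$ the same relation holds with equality. Summing over $j$,
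$$
\mathcal J(l)\le\frac{b+1}b\,\mathbb E\int_0^\infty M_te^{\xi_t-\bar\xi_t}\,\Psi(\bar\xi_t,l_t)\,dt .
$$
Bounding $\Psi(\bar\xi_t,l_t)$ by $\bar\Psi(\bar\xi_t,h)$ and using (3.1) gives (A.1).

For general $l$, assume that $\mathcal J(l)>-\infty$ and put $c_t=\hat c(\xi_t,l_t)$. By (2.3), $\mathbb E\int_0^\infty M_tc_tdt<\infty$. Let
$$l^n_t=h+\min\{n,\ 2^{-n}\lfloor2^n(l_t-h)\rfloor\}.$$
Testing (3.2) with $c_t\wedge l^n_t$ gives the integrable lower bound
$$\psi(\xi_t,l_t^n)\ge\min\{\psi(\xi_t,l_t),\ e^{\xi_t}P(h)-c_t\}.$$
Since $\psi$ is continuous, Fatou's lemma gives $\mathcal J(l)\le\liminf_n\mathcal J(l^n)$. This proves (A.1).

**Step 2: optimality.** Take $\xi=\xi(x,h)$. For an admissible strategy, $M_tX_t+\int_0^tM_uc_udu$ is a nonnegative local martingale. Hence $\mathbb E\int_0^\infty M_tc_tdt\le x$. Since $e^{-\gamma t}=e^{\xi_t-\xi}M_t$, (2.3) shows that the expected utility is well defined, and
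$$
\mathbb E\int_0^\infty e^{-\gamma t}U(c_t,h_t)dt\le e^{-\xi}\big[\mathcal J(h_\cdot)+x\big]\le v(\xi)+e^{-\xi}x.\tag{A.2}
$$

Let $h_t^*=H(\bar\xi_t,h)$ and $c_t^*=\hat c(\xi_t,h_t^*)$. If $h_t^*>h$, Lemma 3.1(2) gives $c_u^*=h_t^*$ at a time $u\le t$ with $\xi_u=\bar\xi_t$. So $h^*$ is the peak process of $c^*$. By (3.1), $c^*$ costs $\mathcal X(\xi)=x$, and $h^*$ gives equality in (A.1). Thus $c^*$ gives equality in (A.2).

By martingale representation, $c^*$ is financed by an admissible portfolio. Its wealth is
$$X_t^*=M_t^{-1}\mathbb E\Big[\int_t^\infty M_uc_u^*du\,\Big|\,\mathcal F_t\Big]=\mathcal X(\xi_t,h_t^*),$$
by Lemma 3.1(4) and the Markov property. The same part of the lemma gives $\xi_t\le\bar\xi_t\le s_{\rm updt}(h_t^*)$.

From any rational time until $\xi$ next meets its running maximum, $h^*$ is constant. By (3.8), $\mathcal X$ is $C^2$ in $\xi$ on the relevant range. On such an interval, Itô's formula identifies the portfolio as $(\theta/\sigma)\mathcal X'$, which is (4.1). These intervals cover almost all times.

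**Step 3: uniqueness.** Let $l$ be any maximizer of $\mathcal J$, and let $x_l<\infty$ be the cost of $\hat c(\xi_t,l_t)$. Use this consumption as a test value in (A.1) at another starting point $\tilde\xi$. We get
$$v(\tilde\xi)\ge v(\xi)+(e^{-\xi}-e^{-\tilde\xi})\,x_l\qquad\text{for all }\tilde\xi .$$
Hence $x_l=e^\xi v'(\xi)=x$.

Now let $(c,\pi)$ be optimal, with peak process $l$. Equality in (A.2) shows that $l$ maximizes $\mathcal J$ and that $c_t=\hat c(\xi_t,l_t)$ almost everywhere. Since
$$\mathcal J(l\vee h^*)+\mathcal J(l\wedge h^*)=\mathcal J(l)+\mathcal J(h^*),$$
both $l\vee h^*$ and $l\wedge h^*$ are maximizers. Their consumption plans are ordered and both cost $x$, so they coincide almost everywhere. As $c$ and $c^*$ lie between them, $c=c^*$. The budget constraint binds, so the wealth process, and then the portfolio, are determined as well. ∎

## Appendix B. Proofs of the Results in Section 5.2

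Let $U$ be smooth up to the floor, and fix $h$ with $L'(h)>0$. For small $\delta>0$, let $\varphi_\delta$ be the concave $C^1$ function such that

- $\varphi_\delta(g)=g$ for $g\ge L(h+\delta)$,
- $\varphi_\delta'=2$ for $g\le L(h)$,
- $\varphi_\delta'$ is affine in between.

Let $U_1$, which may depend on $\delta$, satisfy Assumption 1 and agree with $U$ on $(\lambda h,h]\times\{h\}$. Put $U_2=\varphi_\delta\circ U_1$ and $D=J(h)-J_2(h)$. The substitution $g=U(c,h)$ gives, as $\delta\to0$,
$$
\frac D\delta\to d:=L'(h)\,U_c(\lambda h,h)^{-b-1}\int_1^2(1-t^{-b})\,dt>0.\tag{B.1}
$$

**Lemma B.1.** Suppose that $C_1(h)\to C_*<\infty$ as $\delta\to0$, and that
$$
\liminf_{\delta\to0}\frac{C_2(h)-C_1(h)}D>\frac{aC_*}{bJ(h)}.\tag{B.2}
$$
Then, for small $\delta$, $\pi_2^*(\cdot,h)>\pi_1^*(\cdot,h)$ on a nondegenerate interval contained in both effective regions.

*Proof.* Let $\xi=s_{\rm peak}(h)$, which is the same for $U$, $U_1$ and $U_2$. Let $x=\mathcal X_1(\xi)$. We have $F_1=F$. The functions $m_2\le m_1$ differ only for $c$ near $\lambda h$. So, by (3.3), there is $\varepsilon_0>0$ such that for small $\delta$
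$$F_2(s)=F(s)+De^{-bs},\qquad s\ge\xi-\varepsilon_0 .$$
The functions $F$ and $\mathcal K_+F$ are $C^1$. By (3.4),
$$F'(\xi)=bJe^{-b\xi},\qquad(\mathcal K_+F)'(\xi)=\frac{ab}{a+b}Je^{-b\xi}.$$
The equation $F_2(\xi-\tau)=F(\xi)$ therefore has the solution $\tau=D/(bJ)+o(D)$. For this $\tau$,
$$
\mathcal K_+F_2(\xi-\tau)=\mathcal K_+F(\xi-\tau)+\frac a{a+b}De^{-b(\xi-\tau)}=\mathcal K_+F(\xi)+o(D).
$$
By (3.8),
$$
r\mathcal X_2(\xi-\tau)-rx=e^{a(\xi-\tau)}\big[C_2-C_1-C_1(e^{a\tau}-1)\big]+o(D).
$$
By (B.2), this is positive for small $\delta$. Hence $\xi_2(x,h)<\xi-\tau$. It follows that $x<W^2_{\rm peak}$ and
$$\Phi_2(\xi_2(x,h))<F_2(\xi-\tau)=F_1(\xi).$$
By (4.1), $\pi_2^*>\pi_1^*$ at $x=W^1_{\rm peak}$. By continuity the same holds on a left neighbourhood of $x$. ∎

*Proof of Theorem 5.4.* There is an interval on which $L'>0$. On a compact subinterval and for large $s$, the function $l-e^{-bs}J(l)=F(s,l)$ is monotone in $l$. So we can choose $h$ with $L'(h)>0$ at which $J$ is differentiable. Put $\xi=s_{\rm peak}(h)$ and
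$$G(s)=\frac b{b+1}e^sP'(h)-1+\frac1{b+1}e^{-bs}J'(h).$$

Let $l_0=h+\delta$ and $\varepsilon=\delta^2$. Let $\chi$ be the concave $C^1$ function with $\chi(g)=g$ for $g\le P(l_0)$, with $\chi'=\varepsilon$ for $g\ge P(l_0)+\varepsilon$, and with $\chi'$ affine in between. Take $U_1=\chi\circ U$ and $U_2=\varphi_\delta\circ U_1$.

*Upper bound for $C_1$.* For $l\le l_0$ we have $\psi_1(\cdot,l)=\psi(\cdot,l)$. Let $l>l_0$ and $c\in(\lambda l,l]$. If $c\le l_0$, then $U_1(c,l)\le U(c,l_0)$, so $e^\eta U_1(c,l)-c\le\psi(\eta,l_0)$. If $c>l_0$, then $U_1(c,l)\le\chi(P(c))$, and
$$
e^\eta U_1(c,l)-c\le e^\eta P(l_0)-l_0+\varepsilon\big[e^\eta(1+P(c)-P(l_0))-(c-l_0)\big].
$$
By (2.3), in both cases the left side is at most $\psi(\eta,l_0)+K\varepsilon(1+e^{p\eta})$, with $K$ independent of $\delta$. Hence
$$\bar\Psi_1(s,h)\le\max_{h\le l\le l_0}\Psi(s,l)+K\delta^2(1+e^{ps}).$$

Let $s\ge\xi$. By (3.6), the least maximizer $l$ on the right satisfies $s\ge s_{\rm peak}(l)$. So (3.4) applies, and
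$$\Psi(s,l)-\Psi(s,h)\le\delta\,G(s)^++o(\delta)\,e^s$$
uniformly in $s\ge\xi$. For $s\le\xi$ we have $\bar\Psi_1=\Psi_1$. Therefore
$$
\limsup_{\delta\to0}\frac{C_1(h)}\delta\le a(a-1)\int_\xi^\infty e^{-as}G(s)^+ds.\tag{B.3}
$$

*Lower bound for $C_2$.* We have $\Psi_2(\cdot,l_0)=\Psi(\cdot,l_0)$. By (3.4), $\Psi_2(s,h)=\Psi(s,h)-De^{-bs}/(b+1)$ for $s\ge\xi$. For each $s>\xi$, (3.4) and (B.1) then give
$$\frac{\Psi_2(s,l_0)-\Psi_2(s,h)}\delta\to G(s)+\frac{d\,e^{-bs}}{b+1}.$$
By Fatou's lemma,
$$
\liminf_{\delta\to0}\frac{C_2(h)}\delta\ge a(a-1)\int_\xi^\infty e^{-as}\Big(G(s)+\frac{d\,e^{-bs}}{b+1}\Big)^+ds.\tag{B.4}
$$
Since $P'(h)>0$, $G$ is positive for large $s$. So the right side of (B.4) strictly exceeds that of (B.3). Thus (B.2) holds with $C_*=0$, and Lemma B.1 completes the proof. ∎

*Proof of Proposition 5.5.* By (2.2), the hypothesis reads $(a-b-1)R>1$. In particular $aR>1$, so Assumption 1 holds. By scaling we take $h=1$. Let $U=U_1$ and $\nu=1-\lambda^{1+bR}$. Then
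$$P'(l)=l^{-R},\qquad J(l)=\frac{\nu\, l^{1+bR}}{1+bR},\qquad q(s,l)=\frac b{(b+1)z}-1+\frac{\nu z^b}{b+1},$$
where $z=l^Re^{-s}$. The last expression decreases on $(0,1]$ from $+\infty$ to a negative value. Its zero $\zeta$ tends to $1$ as $\lambda\to0$. Lemma 3.3 gives $s_{\rm updt}(l)=R\ln l-\ln\zeta$ and
$$
C_1(1)=\frac{\zeta^a}{aR-1}\Big(1-\frac{a\nu\zeta^b}{a+b}\Big).
$$

Let $U_2=\varphi_\delta\circ U$. For $l\ge1$ the two agents have the same $P(l)$ and $s_{\rm peak}(l)$. The difference $J(l)-J_2(l)$ is at most $D$, and it vanishes for $l\ge1+\delta$. Testing agent 2 with the peak $H_1(s,1)$ and using (3.4), we get
$$
\bar\Psi_2-\Psi_2\ \ge\ \bar\Psi_1-\Psi_1+\frac{De^{-bs}}{b+1}\mathbf 1_{\{H_1(s,1)\ge1+\delta\}} .
$$
Hence the left side of (B.2) is at least $a(a-1)\zeta^{a+b}/((b+1)(a+b))$.

As $\lambda\to0$, this lower bound and the right side of (B.2) tend respectively to
$$\frac{a(a-1)}{(b+1)(a+b)}\qquad\text{and}\qquad\frac{a(1+bR)}{(aR-1)(a+b)}.$$
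The first limit is the larger, because
$$(a-1)(aR-1)-(b+1)(1+bR)=(a+b)\big[(a-b-1)R-1\big]>0 .$$
So Lemma B.1 applies for all small $\lambda$. ∎

## Appendix C. Proofs of the Results in Section 6

*Proof of Theorem 6.1.* By (3.8) and (4.1), the proportion is a positive constant times $f=\mathcal X'/\mathcal X>0$, evaluated at $\xi(x,h)\le s_{\rm updt}$.

Let $\tau(\eta)=\mathcal T(\hat c(\eta))$. This function has at most as many humps as $\mathcal T$, even after we adjoin the value $0$ at $\pm\infty$. The function $\hat c$ is Lipschitz, and $\hat c'=\tau\hat c$ outside a finite set.

From $\mathcal X'=a(\mathcal X-F/r)$ and $F'=b(\hat c-F)$ we obtain
$$ab\mathcal X+(a-b)\mathcal X'-\mathcal X''=ab\,\hat c/r .$$
For a constant $\kappa$, the $C^1$ function $Z=\mathcal X'-\kappa\mathcal X$ has a locally Lipschitz derivative and satisfies
$$
abZ+(a-b)Z'-Z''=\frac{ab}r\,\hat c\,(\tau-\kappa).
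$$
By the maximum principle, if $Z$ is positive on a bounded open interval and vanishes at its ends, then $\tau>\kappa$ somewhere in that interval. If $Z$ is negative there, then $\tau<\kappa$ somewhere in it.

Let $t_0<\dots<t_{2n}$ exhibit $n\ge1$ humps of $f$. Choose $\kappa_j$ slightly below $f(t_j)$ for odd $j$ and slightly above it for even $j$, so that each odd level exceeds its two neighbours. For $1\le j\le2n-1$, let $O_j$ be the component containing $t_j$ of $\{f>\kappa_j\}$ if $j$ is odd, and of $\{f<\kappa_j\}$ if $j$ is even.

Each $O_j$ lies in $(t_{j-1},t_{j+1})$, and consecutive ones are disjoint. So there are increasing points $\eta_j\in O_j$ with $\tau(\eta_j)>\kappa_j>0$ for odd $j$ and $\tau(\eta_j)<\kappa_j$ for even $j$. Together with the value $0$ at $\pm\infty$, they exhibit $n$ humps of $\tau$. ∎

*Proof of Proposition 6.2.* In the notation of Remark 1, $\nu(h)\to1-\alpha$ and $\zeta(h)\to\zeta_\infty>0$. Put $j=(1-\alpha)\zeta_\infty^b$. By (3.9), (4.2) and the formula for $J$,
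$$
aC(h)e^{as_{\rm updt}}\to\frac{1-aj/(a+b)}{(1-\alpha)\beta_2},\qquad bJ(h)e^{-bs_{\rm updt}}\to\frac j{(1-\alpha)\beta_2}.\tag{C.1}
$$
On $[s_{\rm peak},s_{\rm updt}]$, (3.4) and (3.8) give
$$r\mathcal X(\xi)=h-\frac a{a+b}Je^{-b\xi}+Ce^{a\xi}.$$
With (C.1), this yields $rW_{\rm updt}=h+O(1)$ and $r\mathcal X'(s_{\rm updt})\to1/((1-\alpha)\beta_2)$.

For all $\xi\le s_{\rm updt}$ we have $r\mathcal X=\mathcal K_+\mathcal K_-\hat c+Ce^{a\xi}$. The slope of $\hat c$ is $1/\beta_1$ on $(s_{\rm low},0)$, $1/\beta_2$ on $(0,s_{\rm peak})$, and zero elsewhere. Hence $r\mathcal X=\hat c+O(1)$ uniformly on this range.

Fix $\rho\in(\lambda,1)$ with $\rho\neq\alpha$. The distance from $\xi(\rho h/r,h)$ to the points $s_{\rm low}$, $0$ and $s_{\rm peak}$ then tends to infinity. So $r\mathcal X'=\mathcal K_+\mathcal K_-\hat c'+aCe^{a\xi}$ tends to $1/\beta_1$ if $\rho<\alpha$ and to $1/\beta_2$ if $\rho>\alpha$. This proves the three limits.

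Consequently $hf$ tends to $1/(\beta_1\rho)$ for $\rho<\alpha$, to $1/(\beta_2\rho)$ for $\rho>\alpha$, and to $1/((1-\alpha)\beta_2)$ at $W_{\rm updt}$. For each $h$, the proportion tends to $0$ as $x\downarrow\lambda h/r$.

Choose $\rho_1<\rho_2<\alpha<\rho_3<\rho_4$ in $(\lambda,1)$, with $\rho_2$ and $\rho_3$ close to $\alpha$ and with $\rho_4>1-\alpha$. For large $h$, a point near $\lambda h/r$ and the points $\rho_1h/r$ and $\rho_4h/r$ exhibit one hump if $\beta_1\le\beta_2$. If $\beta_1>\beta_2$, the first point and all four points $\rho_ih/r$ exhibit two humps. By Theorem 6.1 there are no more.

Finally, let $x_0$ minimize the proportion on $[\rho_4h/r,W_{\rm updt}]$. Since $\rho_4>1-\alpha$, the proportion is strictly larger at $W_{\rm updt}$ than at $x_0$ for large $h$. Any decrease on $[x_0,W_{\rm updt}]$ would create a further hump. So the proportion is nondecreasing and nonconstant on that interval. ∎
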